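# An output-sensitive algorithm for reoptimizing shortest paths with real arc costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reoptimize a shortest path tree in a directed graph with real, possibly negative, arc costs, after any set of costs has been raised or lowered without creating a negative cycle. Let $\Delta$ count the modified arcs, the nodes whose tree path changes its cost or ceases to be shortest, and the arcs incident to these nodes. We give a randomized algorithm which is always correct and takes $\Delta^{1+o(1)}$ expected time, whatever the size of the graph. For integer costs, each changed by at most $C$, a deterministic variant takes $O(\Delta\log^4\Delta\,\log^2(\Delta C))$ time.

**Keywords:** shortest paths, reoptimization, negative costs, output-sensitive algorithms.

## 1 Reoptimizing shortest paths locally

Many network models call for a long sequence of shortest path computations on one graph, with some arc costs revised at each step. A revision often has consequences only in a small part of the network, and one would like to pay for that part alone.

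Gallo [7] showed that one run of Dijkstra's algorithm on the reduced costs restores a shortest path tree after one cost has decreased, and Fujishige [6] did the same for a star of arcs. Pallottino and Scutellà [16] allowed any set of costs to move in either direction. For $n$ nodes and $m$ arcs, their main theorem gives the bound $O(h(m+n\log n)+kn)$. Here $k\le n$, and $h$ is at most the number of nodes incident to arcs whose reduced cost has become negative.

Ramalingam and Reps measured the work by the size $\|\delta\|$ of the change, which counts the nodes whose distance changes together with their arcs and the modified ones. They obtained $O(\|\delta\|\log\|\delta\|)$ time for many simultaneous changes when all costs are positive [18], and for a single change when costs may be negative but all cycles are positive [17]. Single changes in the presence of zero cost cycles are treated in [5, 15]. When negative costs are allowed, applying such methods one arc or one star at a time gives a bound which can be quadratic in the size of the change, even if costs only decrease.

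Meanwhile, recomputation from scratch has become much faster. For integer costs, near-linear time was reached by Bernstein, Nanongkai and Wulff-Nilsen [1], and deterministically in [9, 14, 3]. For real costs, the line of work opened by Fineman [4] led to $n^{2+o(1)}$ time [12, 13], and then to the randomized $m^{1+o(1)}$ algorithm of Hair, Li, Li and Zhang [10]. These algorithms process the entire graph.

To our knowledge, no bound almost linear in the size of the change was known for the general problem of [16]. We prove one, under the same assumption that no negative cycle arises. Our size $\Delta$ is defined in Section 2. It is always $O(m)$, and it agrees with $\|\delta\|$ up to a constant factor unless some tree path is replaced by another of exactly the old cost. We reduce reoptimization to computations from scratch on small graphs, with polylogarithmic overhead (Theorem 1). Combined with [10], this gives expected time $\Delta^{1+o(1)}$ for real costs (Theorem 2). For example, suppose that about $\sqrt m$ costs decrease and that $\Delta$ is of order $\sqrt m$. The earlier bounds that allow negative costs are then of order at least $m$, and the new one is $m^{1/2+o(1)}$. For integer costs we also obtain a deterministic near-linear bound (Theorem 3).

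Section 2 fixes the problem and the results taken from the literature. Section 3 describes and analyzes the algorithms, and Section 4 lists what remains open.

## 2 The problem

Let $G=(N,A)$ be a directed graph without parallel arcs, with $N=\{1,\dots,n\}$ and all nodes reachable from a root $r$. The forward star $FS(v)$ and the backward star $BS(v)$ of each node are stored as lists of known length. Paths may be empty, and may repeat nodes unless they are called simple.

We are given a shortest path tree $T$ for the costs $c$, described by the predecessor $p_v$, the depth and the distance $\pi_v$ of each node $v$. We are also given a nonempty list $K$ of arcs with their new costs. Denote the new cost vector by $c'$, and assume that neither $c$ nor $c'$ has a negative cycle. The task is to update the description in place, so that it represents a shortest path tree for $c'$. No other information is kept between two reoptimizations.

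Let $\pi'_v$ be the new distance of $v$, and let $\tau_v$ be the new cost of the path from $r$ to $v$ in $T$.

**Definition 1:** A node $v$ is *affected* unless $\pi_v=\tau_v=\pi'_v$. If $X$ is the set of affected nodes, the *size of the change* is
$$\Delta=1+|K|+\sum_{v\in X}\bigl(1+|FS(v)|+|BS(v)|\bigr).$$

Neither $X$ nor $\Delta$ is known to the algorithm. Besides the nodes whose distance changes, $X$ contains only those with $\pi'_v=\pi_v<\tau_v$, which need a new path of exactly the old cost. There are no such nodes when costs only decrease.

As in [16], let $K^-=\{(i,j)\in K: c'_{ij}+\pi_i-\pi_j<0\}$. Let $s$ be the number of nodes entered by arcs of $K^-$, and put $\lambda=\log_2(s+2)$. Thus $\lambda=O(\log\Delta)$.

We charge unit time for adding, subtracting or comparing costs, for operations on indices, and for a random draw with a given rational probability. Temporary data are kept in balanced search trees, so nothing of size $n$ is initialized.

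A *solver* is an always correct algorithm which computes the distances from a root in a graph without negative cycles. We write $F(M)$ for a bound on its expected time on graphs with at most $M$ nodes and arcs in total. We assume that $F(M)/M$ is nondecreasing and $F(M)/M^2$ is nonincreasing. Two solvers will be used.

- **Real costs** [10, Theorem 1.1]. There is a Las Vegas algorithm which runs in $m^{1+o(1)}$ time with high probability. Interleaving it with the Bellman–Ford algorithm makes this an expected bound.
- **Integer costs** [3, Theorem 1.1]. If all costs are at least $-W$, where $W\ge1$, there is a deterministic word RAM algorithm which runs in $O((m+n\log\log n)\log^2 n\,\log(nW))$ time.

## 3 The reoptimization approach

The algorithm lowers a vector of labels from $\tau$ to $\pi'$. Call a vector $y$ *admissible* if $\pi'\le y\le\tau$. Such a vector agrees with $\pi$ outside $X$, and only its other entries are stored. The *reduced costs* and the *excesses* relative to $y$ are
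$$w_{ij}=c'_{ij}+y_i-y_j,\qquad e_v=y_v-\pi'_v\ge0.$$
A node with positive excess is affected. For every path $P$ from $u$ to $v$, the inequality $\pi'_v\le\pi'_u+c'(P)$ reads
$$e_v\ge e_u-w(P). \tag{1}$$

An arc is *violated* by a vector if its reduced cost relative to that vector is negative. For admissible $y$, (1) shows that every violated arc enters an affected node, so there are at most $\Delta$ violated arcs. If there are none, then $y_r=0$ gives $y\le\pi'$, and hence $y=\pi'$.

### 3.1 A simple case

A set of arcs is easy to handle when we know a vector which violates none of them. The following operation, which we call *propagation along $A'$*, is essentially the one used in [6, 7, 16, 17].

**Lemma 1:** Let $\sigma$ be a vector violating no arc of $A'\subseteq A$, with entries of $\sigma$ and membership in $A'$ available in $O(\log\Delta)$ time. Let $y$ be admissible, and let the arcs of $A'$ violated by $y$ be listed. Then
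$$\hat y_v=\min\{y_u+c'(P): u\in N,\ P\text{ a path from }u\text{ to }v\text{ in }A'\}$$
defines an admissible vector which violates no arc of $A'$ and can be computed in $O(\Delta\log\Delta)$ time.

**Proof:** Every term of the minimum is at least $\pi'_v$, and the empty path gives $\hat y_v\le y_v$. Appending an arc to $P$ shows that no arc of $A'$ is violated.

To compute $\hat y$, use the labels $y-\sigma$ and the nonnegative costs $c'_{ij}+\sigma_i-\sigma_j$. Relax the listed arcs, queue the nodes whose label has decreased, and continue with Dijkstra's algorithm. A node whose label never decreases needs no scan, since its outgoing arcs are already satisfied. Every other node is affected and is scanned once. □

If all violated arcs enter one node, it suffices to lower its label until they are satisfied and to propagate along the remaining arcs. Treating $s$ such nodes in turn, as in [6], takes $s$ propagations. We shall remove half of these nodes at a time.

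### 3.2 The new algorithm

Call a node a *head* if a violated arc enters it. The algorithm rests on two observations, made precise below.

**Observation 1:** If we have explored the whole region over which the excess of a head spreads along the nonviolated arcs, then a solver confined to the explored part can eliminate that head. One call eliminates all such heads together.

**Observation 2:** These regions are unknown, but they all lie in $X$. This is enough to find a set, not much larger than $\Delta$, which contains the regions of half of the heads.

A first phase leaves at most $s$ heads. It is followed by $O(\lambda)$ *halving phases*, and a last phase rebuilds the tree. Eliminating violated arcs in groups, without creating new ones, is also the scheme of [8, 16, 4]. What is new here is the way a large group is found locally.

#### 3.2.1 The first and the last phase

**Lemma 2:** In $O(\Delta\log\Delta)$ time one can compute $\tau$ and an admissible vector which violates only arcs of $K^-$. Once $\pi'$ is known, the tree can be updated in $O(\Delta\log\Delta)$ time.

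**Proof:** Queue the nodes whose entering tree arc belongs to $K$, and extract nodes by increasing depth. On extracting $v$, set $\tau_v:=\tau_{p_v}+c'_{p_vv}$, where $\tau$ defaults to $\pi$. If $\tau_v\ne\pi_v$, scan $FS(v)$ and queue the children of $v$. A nonroot node which is never queued has an unchanged entering tree arc and a predecessor with $\tau=\pi$. Hence the result is correct by induction on the depth. Only affected nodes are scanned.

The vector $\pi$ violates no arc of $A\setminus K^-$. Any arc of this set violated by $\tau$ therefore has an end node with $\tau\ne\pi$, and we list these arcs by scanning the stars of such nodes. Now apply Lemma 1 with $y=\tau$, $\sigma=\pi$ and $A'=A\setminus K^-$.

For the last phase, let $Y=\{v:\pi'_v<\tau_v\}\subseteq X$. The tree path of a node outside $Y$ is still shortest, and so are its prefixes. These nodes keep their predecessors and depths. Starting from the arcs that enter $Y$ from outside, visit $Y$ along arcs with $c'_{ij}+\pi'_i-\pi'_j=0$, and assign predecessors and depths. Every $v\in Y$ is reached, as one sees by following a shortest path to $v$ from its last node outside $Y$. □

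#### 3.2.2 The halving phases

From now on $y$ is admissible and violates only arcs of $K^-$. Let $H$ be the set of heads, with $q=|H|\ge1$. Let $A^+$ be the set of nonviolated arcs, and let $D(u,v)$ be the distance in $(N,A^+)$ for the costs $w$. The *volume* of a node is $a_v=1+|FS(v)|$, and the volume of a set is $a(S)=\sum_{v\in S}a_v$. In particular, $a(X)\le\Delta$.

For $S\subseteq N$, let $G_S$ consist of the nodes of $S$, the arcs of their forward stars, the arcs of $K^-$, and the end nodes of all these arcs. Define
$$x_v=\max\{-w(P):P\text{ a path of }G_S\text{ ending at }v\}, \tag{2}$$
with $x_v=0$ outside $G_S$. To obtain $x$, join an artificial root to all nodes of $G_S$ by zero cost arcs and call the solver. This graph has size $O(a(S)+|K|)$. By (1), we have $0\le x\le e$.

**Definition 2:** A *cover* is a set $S$ together with radii $\rho_u\in[0,\infty]$, $u\in H$, such that $D(u,v)<\rho_u$ implies $v\in S$. A head $u$ is *covered* if $e_u\le\rho_u$.

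We cannot test whether a head is covered, since $e$ is unknown. However, we can compute
$$H'=\{u\in H:x_u\le\rho_u\},$$
and this set contains all covered heads because $x\le e$.

**Lemma 3:** Given a cover and the vector $x$, one can compute in $O(\Delta\log\Delta)$ time an admissible vector which violates no arc of $A^+$ and no arc entering $H'$.

**Proof:** Lower $y_u$ by $x_u$ for each $u\in H'$. The vector remains admissible. The arcs of $A^+$ which it violates leave $H'\subseteq X$, so they can be listed within the time bound. Propagate along $A^+$, with the former $y$ as $\sigma$. By Lemma 1 the result is admissible and violates no arc of $A^+$. It equals $y-\hat x$, where
$$\hat x_v=\max\Bigl\{0,\ \max_{u\in H'}\bigl(x_u-D(u,v)\bigr)\Bigr\}.$$

Suppose that $u\in H'$ and $x_u-D(u,v)>0$. Every node on a shortest path from $u$ to $v$ in $A^+$ is at distance less than $x_u\le\rho_u$ from $u$. The path therefore lies in $G_S$, and $x_v\ge x_u-D(u,v)$. This proves $\hat x\le x$. Moreover, $\hat x_u\ge x_u$ for $u\in H'$.

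Finally, let $(i,u)\notin A^+$ with $u\in H'$. This arc belongs to $K^-$, and hence to $G_S$. Its new reduced cost is
$$w_{iu}-\hat x_i+\hat x_u\ \ge\ w_{iu}-x_i+x_u\ \ge\ 0. \qquad\square$$

It remains to find a small cover in which half of the heads are covered.

#### 3.2.3 About covers and their computation

Two extreme situations show what is required.

**Example 1.** Each head is the start of its own long path, and the affected portions of these paths have total volume about $\Delta$. Exploring volume $\Delta$ from every head would cost $q\Delta$, whereas volume $O(\Delta/q)$ from each covers half of them.

**Example 2.** All heads lead into one common path of volume about $\Delta$, and each excess spreads to its end. For large $q$, exploring volume $O(\Delta/q)$ from each head covers none of them. One long exploration is needed, and the other heads must not repeat it.

We therefore begin with few long searches and proceed to many short ones. Three known ideas are used. Balls end at the first randomly sampled node, as in Thorup and Zwick [19]. Searches are guided by a potential, as in the $A^*$ algorithm [11]. Repeated scans are counted by a record argument like the one for Cohen's least-element lists [2].

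To avoid ties, we use triples, added componentwise and ordered lexicographically. Give each arc of $A^+$ the length $(w_{ij},1,0)$, and let $\Lambda(u,v)$ be the resulting distance. Put
$$R(u,v)=\Lambda(u,v)+(0,0,v).$$
Both values are $\infty$ if $v$ is not reachable from $u$ in $A^+$. Otherwise their first component is $D(u,v)$. For fixed $u$, the finite values $R(u,v)$ are distinct.

The procedure receives a *budget* $B\ge|K|$. Let $L=\lceil\log_2q\rceil$ and $\theta_\ell=2^{\ell-L}$. It maintains a set of *explored nodes*, initially $S_0=\emptyset$, and a set of *stop nodes*, initially $Z_{-1}=\emptyset$. Level $\ell=0,\dots,L$ consists of three steps.

- Obtain $Z_\ell$ from $Z_{\ell-1}$ by adding each node $v\notin S_\ell$ independently with probability $\min\{1,a_v\theta_\ell q/B\}$. For $u\in H$, define its threshold and its *ball* by
$$\kappa_\ell(u)=\min_{t\in Z_\ell}R(u,t),\qquad U_\ell(u)=\{v:R(u,v)<\kappa_\ell(u)\},$$
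where an empty minimum is $\infty$.
- *Select* each head independently with probability $\theta_\ell$.
- Obtain $S_{\ell+1}$ by adding to $S_\ell$ the balls of the selected heads.

The output is $S=S_{L+1}$, with $\rho_u$ equal to the first component of $\kappa_L(u)$, or to $\infty$ if $\kappa_L(u)=\infty$. It is a cover, since every head is selected at level $L$. Stop nodes are never explored, and the thresholds never increase.

We first analyze this random process, and then show how to carry it out locally.

**Lemma 4:** At each level $\ell$, the expected sum of $a(U_\ell(u)\setminus S_\ell)$ over the selected heads is at most $B$. Hence $\mathbf E\,a(S_\ell)\le\ell B$.

**Proof:** Condition on the previous levels and fix a head $u$. List the nodes outside $S_\ell$ with finite $R(u,\cdot)$ in increasing order of this value, as $v_1,v_2,\dots$. Let $\beta_j$ be the probability assigned to $v_j$ in the first step. The ball contains $v_j$ only if the draws of $v_1,\dots,v_j$ all fail. If $\beta_j<1$, then $a_{v_j}=\beta_jB/(\theta_\ell q)$. Therefore
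$$\mathbf E\,a(U_\ell(u)\setminus S_\ell)\le\sum_ja_{v_j}\prod_{i\le j}(1-\beta_i)\le\frac{B}{\theta_\ell q}\sum_j\beta_j\prod_{i<j}(1-\beta_i)\le\frac{B}{\theta_\ell q}.$$
Each of the $q$ heads is selected with probability $\theta_\ell$, independently of these draws. □

**Lemma 5:** The expected number of uncovered heads is at most $3q\Delta/B$.

**Proof:** Let $b_\ell(t)$ be the number of heads $u$ with $t\in U_\ell(u)$, and set $b_{-1}(t)=q$.

Charge each uncovered head $u$ to the stop node $t$ attaining $\kappa_L(u)$. Since $D(u,t)=\rho_u<e_u$, inequality (1) gives $t\in X$. If $t$ became a stop node at level $\ell\ge1$, then $R(u,t)<\kappa_{\ell-1}(u)$, because the values $R(u,\cdot)$ are distinct. Thus a node which becomes a stop node at level $\ell\ge0$ receives at most $b_{\ell-1}(t)$ charges. The expected charge of $t$ is consequently at most
$$\frac{a_tq}{B}\sum_{\ell=0}^{L}\mathbf E\bigl[\theta_\ell\,b_{\ell-1}(t)\,\mathbf 1\{t\notin S_\ell\}\bigr]. \tag{3}$$

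The term $\ell=0$ of the sum is $\theta_0q\le1$. For $\ell\ge1$, condition on everything preceding the selection at level $\ell-1$, and write $\theta=\theta_{\ell-1}$ and $b=b_{\ell-1}(t)$. The term vanishes if $t\in S_{\ell-1}$. Otherwise it equals
$$2\theta b(1-\theta)^b\le2\bigl(1-(1-\theta)^b\bigr),$$
and the right-hand side is twice the conditional probability that $t\in S_\ell\setminus S_{\ell-1}$. These events are disjoint for different levels, so the sum in (3) is at most $3$. Adding over $t\in X$ proves the lemma. □

We now turn to the computation of the balls. Fix a level $\ell$ and define
$$\varphi(v)=\min_{t\notin S_\ell}R(v,t).$$
When this is finite, call the minimizing node $t(v)$ the *exit* of $v$. Always $\varphi(v)\ge(0,0,v)$. For $v\notin S_\ell$ equality holds and $t(v)=v$. For $v\in S_\ell$, a shortest path to $t(v)$ stays in $S_\ell$ until its last node, because each proper prefix is strictly shorter in the first two components. One backward run of Dijkstra's algorithm, on the arcs of $A^+$ in the forward stars of $S_\ell$, thus gives $\varphi$ and the exits on $S_\ell$.

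For $(i,j)\in A^+$ we have $\varphi(i)\le(w_{ij},1,0)+\varphi(j)$. From each selected head $u$ we may therefore run Dijkstra's algorithm with the lengths reduced by $\varphi$, ignoring nodes with $\varphi=\infty$. This search extracts nodes in nondecreasing order of the key
$$f_u(v)=\Lambda(u,v)+\varphi(v).$$
It halts when its queue is empty, or when it extracts a node whose exit is in $Z_\ell$. That last node is not scanned.

**Lemma 6:** The search from $u$ determines $\kappa_\ell(u)$, and it scans exactly the nodes with $f_u(v)<\kappa_\ell(u)$. The scanned nodes outside $S_\ell$ form the set $U_\ell(u)\setminus S_\ell$.

**Proof:** By the triangle inequality, $f_u(v)\ge R(u,t(v))$. Hence no node with key below $\kappa_\ell(u)$ halts the search. If $\kappa_\ell(u)=\infty$, the search scans all nodes with finite key and empties its queue.

Otherwise, let $t$ attain $\kappa_\ell(u)$. Then $f_u(t)=\kappa_\ell(u)$. The third component of a key is the exit of its node, so every node with this key has exit $t$. The search halts at the first of them.

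The last statement holds because $f_u(v)=R(u,v)$ for $v\notin S_\ell$. □

Let $V$ be the total volume scanned by all the searches from selected heads, counted with repetitions.

**Lemma 7:** $\mathbf E\,V\le(L+1)^2B$.

**Proof:** Level $0$ contributes at most $B$, by Lemmas 4 and 6. Fix $\ell\ge1$ and a node $v$. Condition on everything preceding the selection at level $\ell-1$, and put $\theta=\theta_{\ell-1}$. Let $u_1,\dots,u_b$ be the heads whose ball at level $\ell-1$ contains $v$, in nonincreasing order of $\kappa_{\ell-1}(u)-\Lambda(u,v)$. Below, $\varphi$ and $t(v)$ refer to level $\ell$.

Suppose that the search from $u$ scans $v$ at level $\ell$. By Lemma 6,
$$R(u,v)\le\Lambda(u,v)+\varphi(v)<\kappa_\ell(u)\le\kappa_{\ell-1}(u).$$
Hence $u=u_j$ for some $j$. By the chosen order, every $i\le j$ satisfies
$$R(u_i,t(v))\le\Lambda(u_i,v)+\varphi(v)<\kappa_{\ell-1}(u_i),$$
that is, $t(v)\in U_{\ell-1}(u_i)$. But $t(v)\notin S_\ell$, so none of $u_1,\dots,u_j$ was selected at level $\ell-1$.

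Since $u_j$ must also be selected at level $\ell$, the expected number of scans of $v$ at this level is at most
$$\sum_{j=1}^b2\theta(1-\theta)^j\le2\bigl(1-(1-\theta)^b\bigr).$$
This is at most twice the conditional probability that $v\in S_\ell$. Level $\ell$ therefore contributes at most $2\,\mathbf E\,a(S_\ell)\le2\ell B$. The total is at most $B+L(L+1)B$. □

We can now specify a halving phase. A *trial* with budget $B$ runs the procedure above. It is abandoned as soon as the next scan would bring the explored volume above $32(L+1)B$, or $V$ above $32(L+1)^2B$. If it is not abandoned, it calls the solver to compute $x$ and $H'$, and it *succeeds* if $|H'|\ge q/2$. The phase makes independent trials with budgets $|K|,2|K|,4|K|,\dots$ until one succeeds, and then applies Lemma 3.

**Lemma 8:** A halving phase takes $O(F(\lambda\Delta)+\lambda^2\Delta\log\Delta)$ expected time.

**Proof:** The sets $Z_\ell$ are never listed. A node outside $S_\ell$ belongs to $Z_\ell$ exactly when one of its draws for levels $0,\dots,\ell$ succeeds. We make and store its $L+1$ draws when it first occurs as the exit of an extracted node. This leaves the distribution unchanged and costs $O(\lambda)$ per extraction, besides one search tree access.

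A trial performs $L+1=O(\lambda)$ backward runs on graphs of size $O(\lambda B)$. It also performs at most $q(L+1)=O(\lambda B)$ searches, which scan a total volume $O(\lambda^2B)$, and at most one solver call of size $O(\lambda B)$. Its expected cost is thus
$$O\bigl(F(\lambda B)+\lambda^2B\log(B+\Delta)\bigr). \tag{4}$$

Apply Markov's inequality to the process without abandonment. By Lemmas 4 and 7, each of the two limits is exceeded with probability at most $1/32$. By Lemma 5, more than $q/2$ heads are uncovered with probability at most $6\Delta/B$. A trial with $B\ge96\Delta$ therefore fails with probability at most $1/8$.

Let $B^*$ be the first budget of at least $96\Delta$, so that $B^*<192\Delta$. The bounds (4) for the budgets up to $B^*$ grow at least geometrically, and their sum is within the claimed bound. The trial with budget $2^jB^*$ takes place with probability at most $8^{-j}$, and costs $O(4^j)$ times the claimed bound. The resulting series converges. □

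By Lemma 3, a phase creates no violated arc and leaves at most $q/2$ heads. After $O(\lambda)$ phases no head remains, and $y=\pi'$. The random choices influence only the running time of this computation. Together with Lemmas 2 and 8, this proves the following.

**Theorem 1:** Under the assumptions of Section 2, and given a solver with time bound $F$, the algorithm returns a shortest path tree for $c'$ in expected time
$$O\bigl(\lambda\,F(\lambda\Delta)+\lambda^3\Delta\log\Delta\bigr),\qquad \lambda=\log_2(s+2).$$
Outside the solver, costs are only added, subtracted and compared.

For the solver of [10] we may take $F(M)=O(M^{1+\gamma})$ for every fixed $\gamma\in(0,1]$, and the algorithm does not depend on $\gamma$. Hence:

**Theorem 2:** In a graph with real arc costs, after any set of cost changes which creates no negative cycle, a shortest path tree stored as in Section 2 can be reoptimized by a Las Vegas algorithm in $\Delta^{1+o(1)}$ expected time.

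The exponent cannot be lowered. When degrees are bounded and costs only decrease, reading $K$ and writing the new distances already takes $\Omega(\Delta)$ time.

### 3.3 A deterministic variant for integer costs

Assume that $c$ and $c'$ are integer vectors, and let $C=\max_{(i,j)\in K}|c'_{ij}-c_{ij}|\ge1$. We may also assume $s\ge1$, since otherwise Lemma 2 suffices. We replace the halving phases by scaling phases. The scaling scheme is that of Goldberg [8], in the form used in [1]. Our contribution is to confine each scale to the affected nodes.

Call an admissible vector *$\varepsilon$-feasible* if it violates only arcs of $K^-$ and all its reduced costs are at least $-\varepsilon$.

**Lemma 9:** A $2\varepsilon$-feasible vector $y$ can be turned into an $\varepsilon$-feasible one by $O(\lambda)$ solver calls on graphs of size $O(\Delta)$, plus $O(\lambda\Delta\log\Delta)$ deterministic time.

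**Proof:** Let $k(P)$ count the arcs of $K^-$ on a path $P$, and define
$$z_v=\max\{-w(P)-\varepsilon k(P):P\text{ a path of }G\text{ ending at }v\}.$$
By (1), $0\le z\le e$. Appending an arc to $P$ then shows that $y-z$ is $\varepsilon$-feasible.

If $z_v>0$, take a maximizing path with the fewest arcs. It is simple, and each of its nonempty prefixes $Q$ satisfies
$$-w(Q)>\varepsilon k(Q), \tag{5}$$
since otherwise $Q$ could be deleted. Call a nonempty simple path with this property *steep*. It suffices to find $S\subseteq X$ such that $G_S$ contains every steep path. One solver call on $G_S$, with $\varepsilon$ added to the costs of $K^-$, then gives $z$.

Start with $S=\emptyset$ and repeat the following round. Compute $x$ by (2). Let $\bar D$ be the distance in $G$ for the costs $\max\{w_{ij},0\}$, and add to $S$ every node $v$ with
$$\max_u\bigl(x_u-\bar D(u,v)\bigr)>0.$$
By (1) and $x\le e$, all these nodes are affected. Dijkstra's algorithm, started from the negative labels $-x_u$ and scanning only nodes with a negative label, finds them in $O(\Delta\log\Delta)$ time.

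Let $P$ be steep. Let $Q_k$ be its prefix ending with the $k$-th arc of $K^-$, and put $Q_k=P$ for $k>k(P)$. By (5) the first arc of $P$ belongs to $K^-$, so $Q_1$ lies in $G_\emptyset$. We claim that if $Q_k$ lies in $G_S$ before a round, then $Q_{2k}$ lies in $G_S$ after it.

We may assume $k\le k(P)$. Let $u$ be the last node of $Q_k$, and let $v$ be a node of $Q_{2k}$ at or after $u$. The prefix $Q$ ending at $v$ has $k+j$ arcs in $K^-$, with $0\le j\le k$. Truncating the costs at zero adds at most $2\varepsilon j$ between $u$ and $v$. Since $x_u\ge-w(Q_k)$, inequality (5) gives
$$x_u-\bar D(u,v)\ge-w(Q)-2\varepsilon j>\varepsilon(k-j)\ge0.$$
So $v$ is added to $S$, which proves the claim. A simple path has $k(P)\le s$, and hence $\lfloor\log_2s\rfloor+1$ rounds suffice. □

**Theorem 3:** Under the assumptions of Section 2, let all costs be integers, each changed by at most $C\ge1$. On a word RAM whose words hold the costs and the distances, the tree can be reoptimized deterministically in $O(\Delta\log^4\Delta\,\log^2(\Delta C))$ time.

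**Proof:** The cost of a simple path changes by at most $|K|C$, so $\tau_v-\pi'_v\le2|K|C$ for all $v$. By (1), the integer vector given by Lemma 2 is $2|K|C$-feasible. Round this parameter up to a power of two, and halve it by Lemma 9 until $s\varepsilon<1$. This takes $O(\log(\Delta C))$ scaling phases.

At that point, a simple shortest path $P$ from $r$ to $v$ gives $0\le e_v=-w(P)\le s\varepsilon<1$. Thus $\pi'_v=\lfloor y_v\rfloor$, and Lemma 2 rebuilds the tree.

All the costs passed to the solver are multiples of the last $\varepsilon$, which is at least $1/(2s)$. After rescaling, they are integers bounded below by $-O(\Delta^2C)$. With the solver of [3], each of the $O(\lambda\log(\Delta C))$ calls takes $O(\Delta\log^3\Delta\,\log(\Delta C))$ time. □

## 4 Conclusions

The reoptimization problem of Pallottino and Scutellà can be solved in expected time almost linear in the size $\Delta$ of the change. Compared with their bound, the factor $h$ and the term $kn$ disappear, and $\Delta$ replaces the size of the graph. The price is randomization and a subpolynomial factor, so their algorithm can still be preferable when very few phases suffice and most of the graph is affected. By Theorem 1, a faster solver would carry over to reoptimization with polylogarithmic loss.

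Two questions remain open. The first is whether covers can be computed deterministically within similar bounds, which would make the reduction deterministic for real costs. The second is whether, when all cycles have positive cost, $\Delta$ can be replaced by the smaller measure $\|\delta\|$ also in the presence of ties. The practical behavior of the algorithms has not been tested.
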